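# Sharp error bounds and restart lengths for conjugate gradients with a complex shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a Hermitian positive definite system is given a complex shift, the conjugate gradient (Galerkin) method no longer minimizes the energy of the error, and restarting can make it diverge. Given an interval containing the spectrum, we find the exact worst-case factor for a cycle of $m$ steps, for every $m$ and every shift that keeps the interval away from the origin. The extremal polynomial is the Tchebyshev polynomial of a subinterval. This determines which restart lengths are safe. It also characterizes the analytic functions for which the restarted Lanczos method has a prescribed worst-case geometric rate. We then allow a general positive definite preconditioner with condition number $\kappa$. If the shifted interval subtends an obtuse angle $\vartheta$ at the origin, the restart length needed to guarantee convergence is of exact order $\kappa^{\pi/(2\pi-\vartheta)}$.

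## 1. Introduction

Let $A$ be a Hermitian operator in a finite-dimensional complex inner product space $V$, with spectrum in a given interval $J=[\lambda_1,\lambda_N]$, where $0<\lambda_1<\lambda_N$. We study the equation

$$A_zw=g,\qquad\text{where } A_z:=zI+A,\quad -z\notin J. \tag{1.1}$$

For an approximation $w_n$ put $e_n:=w-w_n$ and $r_n:=A_ze_n$. The conjugate gradient (CG) iterates are defined by

$$w_m\in w_0+V_m,\qquad r_m\perp V_m,\qquad V_m:=\operatorname{span}\{r_0,A_zr_0,\dots,A_z^{m-1}r_0\}. \tag{1.2}$$

The restarted method CG($m$) takes $w_m$ as a new initial guess and repeats this cycle. We write $e^{(k)}$ for its error after $k$ cycles. Exact arithmetic is assumed throughout.

McLean and Thomée [13] analyzed (1.2) in connection with time discretization by Laplace transformation and quadrature. For $u_t+Au=0$ with $u(0)=u_0$, their approximate solution has the form

$$U_q(t)=\sum_{j=-q}^q c_j(t)\,(z_jI+A)^{-1}u_0,\qquad z_j=1-\cosh\xi_j+i\sinh\xi_j, \tag{1.3}$$

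with nonzero weights $c_j(t)$ and $\xi_j=j(\log q)/q$. Thus $\frac12\pi<|\arg z_j|<\frac34\pi$ for $j\ne0$. With $|||v|||^2:=|z|\|v\|^2+(Av,v)$ and $T_m$ the Tchebyshev polynomial, they showed for $|\arg z|<\pi$ that

$$|||e_m|||\le\frac{\sec(\frac12\arg z)}{|T_m(s_z)|}\,|||e_0|||,\qquad s_z:=\frac{\lambda_1+\lambda_N+2z}{\lambda_N-\lambda_1}. \tag{1.4}$$

For a general preconditioner they lose the short recurrence, and they suggest restarting after a moderate number of steps.

For $z\ge0$, every restart length gives convergence. We ask how long the cycles must be when $z$ is complex. The bound (1.4) does not settle this even without preconditioning, since its secant factor is paid again in every cycle. The unpreconditioned case matters in its own right, because the restarted Lanczos method for $f(A)v$ amounts to running CG($m$) for all shifts at once [7, 15].

We recall the closest earlier work. CG-type methods for (1.1) were studied by Freund [9]. For positive shifts the sharpness of the Tchebyshev bound is classical [12], and the dynamics of restarting have been studied from Forsythe [8] to Colbrook, Stepaniants and Townsend [5]. The restarted Lanczos method converges for entire functions of order one [7], and for Stieltjes functions [10], which involve only real shifts. For $m=1$, Afanasjew, Eiermann, Ernst and Güttel [1] described its convergence in terms of lemniscates. Further convergence results, and non-Hermitian examples of divergence, are surveyed in [6]; see also [14].

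Our one-cycle problem can also be stated as a question about the relative error of Padé approximants to Markov functions. Truncation bounds for these are classical, see e.g. [11]. Beckermann, Bisch and Luce [3] identify the worst case on the real axis by a minimum property of the error, and obtain bounds with additional factors off the axis, where that property fails.

In Section 2 we find the exact worst case. We measure errors by

$$E(v):=|(A_zv,v)|^{1/2},$$

and define

$$R_m(z):=\max_{\lambda_1\le a<b\le\lambda_N}\frac1{|T_m^{a,b}(-z)|},\qquad T_m^{a,b}(\lambda):=T_m\Bigl(\frac{2\lambda-a-b}{b-a}\Bigr). \tag{1.5}$$

Theorem 2.4 states that $E(e^{(k)})\le R_m(z)^kE(e^{(0)})$, with equality for all $k$ for suitable $A$ and $r_0$.

Section 3 makes this explicit. Suppose $|\arg(z+\lambda_1)|\le\frac34\pi$, which covers all the points in (1.3). Then CG($m$) converges for every $A$ with spectrum in $J$ and every $r_0$ if and only if $|T_m(s_z)|>1$, and in that case $R_m(z)=1/|T_m(s_z)|$.

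In Section 4 we deduce an analogue of Bernstein's theorem for the restarted Lanczos method. For each $m$ and each $\rho\in(0,1)$, the worst-case convergence factor is at most $\rho$ precisely when $f$ is analytic in an explicit union of lemniscates.

Section 5 treats general preconditioners when $z+J$ subtends an obtuse angle $\vartheta$ at the origin. There we determine the safe restart length up to constants depending only on $\vartheta$. For $\vartheta=\frac34\pi$ it grows like $\kappa^{4/5}$. Section 6 applies the formulas to discretized heat equations.

## 2. The worst case for one cycle

Let $\mathbb P_n$ denote the polynomials of degree at most $n$. If $x_1,\dots,x_m$ are the zeros of $T_m^{a,b}$, then

$$|T_m^{a,b}(-z)|^{-1}=2^{1-2m}(b-a)^m\prod_i|z+x_i|^{-1},$$

which extends continuously to $a=b$. Hence the maximum in (1.5) is attained, $R_m$ is continuous for $-z\notin J$, and $R_m(z)\to0$ as $|z|\to\infty$. We also note that

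$$\min_{\lambda\in J}|z+\lambda|\;\|v\|^2\le E(v)^2\le\max_{\lambda\in J}|z+\lambda|\;\|v\|^2. \tag{2.1}$$

Let $\mathcal F_m$ be the set of real $F\in\mathbb P_{2m}$ for which there are points $y_0<y_1<\dots<y_{2m}$ in $J$ with

$$F(y_j)\ge1\quad\text{for even } j,\qquad F(y_j)\le0\quad\text{for odd } j. \tag{2.2}$$

Every cycle is governed by a member of this set.

**Lemma 2.1.** *If $e_m\ne0$, then $E(e_0)^2=|F(-z)|\,E(e_m)^2$ for some $F\in\mathcal F_m$.*

*Proof.* We first reduce the dimension. Put

$$W:=\operatorname{span}\{e_0,Ae_0,\dots,A^me_0\}=\operatorname{span}\{e_0\}+V_m.$$

If $\dim W\le m$, then $W$ is invariant under $A$ and $V_m=A_zW=W$, which gives $e_m=0$. Thus $\dim W=m+1$.

The compression $\hat A$ of $A$ to $W$ is Hermitian with spectrum in $J$, and $\hat A^je_0=A^je_0$ for $j\le m$. Replacing $A$ by $\hat A$ while keeping $e_0$ therefore changes neither $r_0$ nor $V_m$. It does not change the form $(A_z\cdot,\cdot)$ on $W$ either, so $e_m$, $E(e_0)$ and $E(e_m)$ are preserved. We may thus assume $V=W$. Then $e_0$, and hence $r_0=A_ze_0$, is a cyclic vector.

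Normalize so that $\|r_0\|=1$, and let $v_0=r_0,v_1,\dots,v_m$ be the Lanczos basis. In this basis $A$ is a real symmetric tridiagonal matrix $M$ with positive off-diagonal entries, whose product we call $\tau$. Put $X:=(zI+M)^{-1}$. By (1.2), $r_m=\beta v_m$ for some $\beta$, and $(e_0-e_m,v_m)=0$, so that $X_{m0}=\beta X_{mm}$. Consequently

$$E(e_0)^2=|X_{00}|,\qquad E(e_m)^2=|\beta|^2|X_{mm}|=|X_{m0}|^2/|X_{mm}|.$$

Let $P$ and $Q$ be the characteristic polynomials of $M$ with its last, respectively first, row and column deleted. Cramer's rule gives the asserted identity with $F:=PQ/\tau^2$.

The $m+1$ eigenvalues of $M$ are simple. At each of them the adjugate of $\lambda I-M$ has rank one. Its corner entries are $Q(\lambda),\tau,\tau,P(\lambda)$, so $F(\lambda)=1$. By interlacing, $P$ has a zero between any two consecutive eigenvalues. This proves (2.2). ∎

The main step is the following extremal problem. A double zero of $F$ may split, and a local maximum may rise above $1$. We show that neither happens at a minimizer.

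**Lemma 2.2.** *If $s$ is not real, then $|F(s)|$ attains its minimum over $\mathcal F_m$. Every minimizer has the form $(T_m^{a,b})^2$, where $[a,b]\subseteq J$ and either $a=\lambda_1$ or $b=\lambda_N$.*

*Proof.* By (2.2), any $F\in\mathcal F_m$ has at least two zeros, counting multiplicity, in each interval $(y_{2i},y_{2i+2})$. It therefore has degree $2m$, a positive leading coefficient $c$, and zeros $t_1\le t_2<t_3\le t_4<\cdots$ in the interior of $J$.

In particular $|F(s)|\ge c\,|\operatorname{Im}s|^{2m}$, so a minimizing sequence is bounded. Pass to a subsequence along which the polynomials and the points $y_j$ converge. The inequalities (2.2) persist in the limit, and they prevent consecutive points from merging. Hence a minimizer $F$ exists.

By Rolle's theorem, $F'$ has exactly one zero in each $[t_j,t_{j+1}]$ and no others. We may therefore take $y_1,\dots,y_{2m-1}$ in (2.2) to be these critical points, with $y_0=\lambda_1$ and $y_{2m}=\lambda_N$. Put

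$$\Omega(\lambda):=\prod_{j=0}^{2m}(\lambda-y_j),\qquad D_j(\lambda):=\frac{\Omega(\lambda)}{\lambda-y_j}\in\mathbb P_{2m}.$$

The polynomial $D_j$ vanishes at $y_i$ for $i\ne j$, and has the sign $(-1)^j$ at $y_j$. Thus $F+\varepsilon D_j\in\mathcal F_m$ for $\varepsilon\ge0$. The same holds for small negative $\varepsilon$ if the $j$th inequality in (2.2) is strict. Now

$$\frac{d}{d\varepsilon}\log|F(s)+\varepsilon D_j(s)|\,\Big|_{\varepsilon=0}=\frac{h(y_j)}{|s-y_j|^2},\qquad h(y):=\operatorname{Re}\Bigl(\frac{\Omega(s)}{F(s)}(\bar s-y)\Bigr).$$

By minimality, $h(y_j)\ge0$ for all $j$, and $h(y_j)=0$ whenever the $j$th inequality is strict.

The function $h$ is affine. It does not vanish identically, because $\Omega(s)\ne0$ and $s$ is not real. Being nonnegative at both ends of $J$, it is positive in the interior and at one end at least. So equality holds in (2.2) at every critical point, and at one end at least.

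It follows that $F=S^2$, where $S\in\mathbb P_m$ has $m$ simple real zeros and $|S|=1$ at its critical points. Define $a\in[\lambda_1,t_1)$ and $b\in(t_{2m},\lambda_N]$ by $F(a)=F(b)=1$. At least one of these is an endpoint of $J$. On $[a,b]$ we have $|S|\le1$, and $S$ takes the values $\pm1$ alternately at $m+1$ points. Hence $S=\pm T_m^{a,b}$. ∎

For lower bounds we use residuals that reproduce themselves. Constructions of this kind on $m+1$ points are familiar from the real case [8, 12]. We state ours for normal operators, as needed in Section 5.

**Lemma 2.3.** *Let $G$ be a normal operator in a space of dimension $m+1$, with distinct eigenvalues $\zeta_0,\dots,\zeta_m$ whose convex hull excludes $0$. Put $\omega(\zeta):=\prod_j(\zeta-\zeta_j)$, and define $P\in\mathbb P_m$ by $P(\zeta_j)=\omega'(\zeta_j)/|\omega'(\zeta_j)|$. Apply CG($m$), with $G$ in place of $A_z$, to a residual whose eigencomponents have squared moduli $1/|\omega'(\zeta_j)|$.*

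*Then every cycle multiplies the error by $P(G)/P(0)$. In particular, it multiplies the modulus of each eigencomponent by $1/|P(0)|$. If $\ell_j$ are the Lagrange polynomials of the $\zeta_j$, then*

$$|P(0)|=\Bigl|\sum_{j=0}^m|\ell_j(0)|\,e^{-i\arg\zeta_j}\Bigr|. \tag{2.3}$$

*Proof.* Lagrange's formula gives $P(0)=-\omega(0)\sum_j(\zeta_j|\omega'(\zeta_j)|)^{-1}$. This is nonzero by the assumption on the convex hull, and it implies (2.3). For $u\in\mathbb P_{m-1}$,

$$(u(G)r_0,P(G)r_0)=\sum_j\frac{u(\zeta_j)}{\omega'(\zeta_j)}=0,$$

since the sum is an $m$th divided difference of $u$. Hence $r_m=P(G)r_0/P(0)$. Because $|P(\zeta_j)|=1$, a multiple of $r_m$ again satisfies the hypothesis. ∎

**Theorem 2.4.** *Let $-z\notin J$ and $m\ge1$. For every Hermitian $A$ with spectrum in $J$ and every initial guess, the errors of CG($m$) satisfy*

$$E(e^{(k)})\le R_m(z)^k\,E(e^{(0)}),\qquad k\ge0. \tag{2.4}$$

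*There are such an $A$, of order $m+1$, and an $e^{(0)}\ne0$ for which equality holds for all $k$. Thus CG($m$) converges for all these data if and only if $R_m(z)<1$.*

*Proof.* It suffices to prove (2.4) for one cycle. For nonreal $z$ this follows from Lemmas 2.1 and 2.2. For real $z$, one of $\pm A_z$ is positive definite, and the classical bound gives the factor $1/|T_m(s_z)|\le R_m(z)$.

For equality, let $[a,b]$ attain the maximum in (1.5), and let the eigenvalues of $A$ be the $m+1$ extreme points of $T_m^{a,b}$ on $[a,b]$. In Lemma 2.3 with $G=A_z$, the values $P(\zeta_j)$ are alternately $\pm1$, so $P(z+\lambda)=T_m^{a,b}(\lambda)$. Since $E(v)$ depends only on the moduli of the eigencomponents of $v$, each cycle multiplies it by $R_m(z)$. ∎

By [13, Lemma 3.1], $\cos(\frac12\arg z)|||v|||^2\le E(v)^2\le|||v|||^2$ for $|\arg z|<\pi$. Hence

$$|||e^{(k)}|||\le\sec^{1/2}(\tfrac12\arg z)\,R_m(z)^k\,|||e^{(0)}|||,$$

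with a constant that is paid only once.

When $R_m(z)>1$, the divergence survives small perturbations of $A$ and $r_0$ within dimension $m+1$. Indeed, in the proof of Lemma 2.1 the next cycle starts from $v_m$, which merely interchanges $P$ and $Q$. All cycles therefore have the same $F$, and $F$ depends continuously on the data.

The theorem also has a classical interpretation. Let $\nu$ be the spectral measure of $r_0$, and $P$ its $m$th orthogonal polynomial. Then

$$E(e_0)^2=\Bigl|\int\frac{d\nu}{z+\lambda}\Bigr|,\qquad E(e_m)^2=\Bigl|\frac1{P(-z)^2}\int\frac{P(\lambda)^2\,d\nu}{z+\lambda}\Bigr|.$$

The second quantity is the modulus of the error of the $m$-point Gauss rule for the first integral. So $R_m(z)^2$ is the largest relative error of that rule over all such measures on $J$.

## 3. Choice of the restart length

Since $R_m(\bar z)=R_m(z)$, we assume in this section that $\operatorname{Im}z\ge0$. For $[a,b]\subseteq J$ write

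$$\frac{a+b+2z}{b-a}=\cosh\sigma,\qquad\sigma=\alpha+i\beta,\quad\alpha>0,\quad0\le\beta\le\pi.$$

Then

$$|T_m^{a,b}(-z)|^2=|\cosh m\sigma|^2=1+\sinh^2m\alpha-\sin^2m\beta. \tag{3.1}$$

We denote by $\alpha_z$ and $\beta_z$ the values for $[a,b]=J$. The error reduction factor $|\eta_z|$ tabulated in [13] equals $e^{-\alpha_z}$, and it gives a criterion valid for all shifts.

**Corollary 3.1.** *For $-z\notin J$ we have $R_m(z)\le1/\sinh m\alpha_z$, with equality if $\cos m\beta_z=0$. Hence CG($m$) converges whenever*

$$|\eta_z|^m<\sqrt2-1.$$

*For each $m$, no larger constant has this property for all $z$.*

*Proof.* We have

$$\cosh\alpha-1=\frac{|z+a|+|z+b|-(b-a)}{b-a}.$$

By the triangle inequality, the numerator does not decrease when the interval shrinks. Thus $\alpha\ge\alpha_z$, and the first statement follows from (3.1). The condition $\sinh m\alpha_z>1$ is the same as $|\eta_z|^m<\sqrt2-1$. Choosing $z$ with $\sinh m\alpha_z=1$ and $m\beta_z=\frac12\pi$ gives $R_m(z)=1$. ∎

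In the sector that contains the quadrature points, proper subintervals play no part in the convergent case.

**Theorem 3.2.** *Let $-z\notin J$ and $0\le\arg(z+\lambda_1)\le\frac34\pi$. Put $m_*:=0$ if $\beta_z\le\alpha_z$. Otherwise let $m_*$ be the unique root in $(0,\pi/\beta_z)$ of*

$$\sinh m_*\alpha_z=\sin m_*\beta_z.$$

*Then*

$$R_m(z)<1\iff|T_m(s_z)|>1\iff m>m_*,$$

*and in this case $R_m(z)=1/|T_m(s_z)|$.*

*Proof.* Put $c:=\tan\frac38\pi=1+\sqrt2$. Since $\sinh^2\frac12\sigma=(z+a)/(b-a)$, every subinterval satisfies

$$\frac\beta\alpha\le\frac{\tan\frac12\beta}{\tanh\frac12\alpha}=\tan\bigl(\tfrac12\arg(z+a)\bigr)\le c. \tag{3.2}$$

Let $\Psi(a,b):=\log|\cosh m\sigma|$. Differentiation gives

$$\frac{\partial\Psi}{\partial a}=\frac m{b-a}\operatorname{Re}(\tanh m\sigma\,\coth\tfrac12\sigma),\qquad-\frac{\partial\Psi}{\partial b}=\frac m{b-a}\operatorname{Re}(\tanh m\sigma\,\tanh\tfrac12\sigma).$$

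These have the signs of $X+Y$ and $X-Y$, respectively, where

$$X:=\sinh2m\alpha\,\sinh\alpha,\qquad Y:=\sin2m\beta\,\sin\beta.$$

Suppose first that $2m\beta=\pi+x$ with $x\ge0$. We have $\sinh(\pi/c)>1.7$ and $c^{-1}\cosh(\pi/c)>0.8$. By (3.2) and convexity,

$$\sinh2m\alpha\ge1.7+0.8x>c\min(x,1)\ge c\,|\sin2m\beta|.$$

Also $\sin\beta\le c\sinh\alpha$, so $X>|Y|$.

Suppose next that $m\beta<\frac12\pi$. Then $Y\ge0$, so $X+Y>0$. If moreover $\Psi\ge0$, then (3.1) gives

$$\tfrac12mY\le m\beta\sin m\beta\cos m\beta\le\sin^2m\beta\le\sinh^2m\alpha<m\alpha\sinh m\alpha\cosh m\alpha\le\tfrac12mX.$$

Thus $\partial\Psi/\partial a>0$ everywhere, and $\partial\Psi/\partial b<0$ wherever $\Psi\ge0$. If $\Psi(\lambda_1,\lambda_N)>0$, it follows that

$$\Psi(a,b)\ge\Psi(\lambda_1,b)\ge\Psi(\lambda_1,\lambda_N),$$

so $R_m(z)=1/|T_m(s_z)|<1$. Otherwise $R_m(z)\ge1/|T_m(s_z)|\ge1$.

It remains to solve the inequality $\sinh m\alpha_z>|\sin m\beta_z|$. It always holds if $\beta_z\le\alpha_z$, and by (3.2) it holds if $m\beta_z\ge\pi$. For real $m\in(0,\pi/\beta_z)$, the function $m^{-1}\sinh m\alpha_z$ increases from $\alpha_z$, while $m^{-1}\sin m\beta_z$ decreases from $\beta_z$ to $0$. This gives the condition $m>m_*$. ∎

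Now fix $z$ and $\lambda_1$ with $\phi:=\arg(z+\lambda_1)\in(\frac12\pi,\frac34\pi]$, and let $\lambda_N\to\infty$. Then $\alpha_z+i\beta_z\sim2\sqrt{(z+\lambda_1)/\lambda_N}$, and so

$$m_*\sim\frac{x_\phi}2\sqrt{\frac{\lambda_N}{|z+\lambda_1|}},$$

where $x_\phi$ is the positive root of $\sinh(x\cos\frac12\phi)=\sin(x\sin\frac12\phi)$. When $\lambda_N$ is of order $h^{-2}$, the safe restart length is thus of order $h^{-1}$.

The special preconditioner $B=(\mu I+A)^{-1}$ behaves much better. It turns (1.1) into an equation of the same form, with operator $B$ and shift $(z-\mu)^{-1}$ [13, Section 3], so Theorem 2.4 and Corollary 3.1 apply. For nonreal $z$ put

$$\vartheta:=\Bigl|\arg\frac{z+\lambda_1}{z+\lambda_N}\Bigr|\in(0,\pi). \tag{3.3}$$

If $|z+\lambda_1|<|z+\lambda_N|$, the optimal $\mu$ of [13, Lemma 3.6] is determined by

$$\frac{\mu+\lambda_1}{\mu+\lambda_N}=\frac{|z+\lambda_1|}{|z+\lambda_N|}. \tag{3.4}$$

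The formula in the proof of that lemma shows that the transformed equation then has $e^{-\alpha}=\tan\frac14\vartheta$ and $\beta=\frac12\pi$. By Corollary 3.1, the worst-case factor for $m=1$ is exactly $\tan\frac12\vartheta$, which exceeds $1$ when $\vartheta$ is obtuse. On the other hand $\tan^3\frac3{16}\pi<0.3$, so every $m\ge3$ is safe when $\vartheta\le\frac34\pi$, whatever the mesh size.

## 4. Simultaneous shifts and functions of $A$

Given $v\in V$, put $v^{(0)}:=v$ and $v^{(k+1)}:=P_k(A)v^{(k)}$, where $P_k$ is the monic polynomial of degree $m$ that minimizes $\|P_k(A)v^{(k)}\|$. If this minimum is zero, the process stops and returns the exact result. Otherwise the zeros of $P_k$ are the Ritz values of the cycle, and they lie in $J$.

Set $\Pi_k:=P_0\cdots P_{k-1}$. Krylov spaces do not depend on the shift, so CG($m$) for $A_zw=v$ with zero initial guess has the error

$$e^{(k)}(z)=A_z^{-1}\Pi_k(A)v/\Pi_k(-z). \tag{4.1}$$

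For $f$ analytic near $J$, the restarted Lanczos approximation to $f(A)v$ is $p_k(A)v$, where $p_k\in\mathbb P_{km-1}$ is the Hermite interpolant of $f$ at the zeros of $\Pi_k$; see [7]. For $0<\rho<1$ we define the bounded open set

$$D_m(\rho):=\bigcup_{\lambda_1\le a<b\le\lambda_N}\{\zeta:|T_m^{a,b}(\zeta)|<1/\rho\}=J\cup\{\zeta\notin J:R_m(-\zeta)>\rho\}.$$

It plays the part that the Bernstein ellipse plays in best polynomial approximation.

**Theorem 4.1.** *Let $f$ be analytic near $J$, and let $m\ge1$ and $0<\rho<1$. The following are equivalent.*

1. *For every Hermitian $A$ with spectrum in $J$ and every $v$,*
$$\limsup_{k\to\infty}\|f(A)v-p_k(A)v\|^{1/k}\le\rho.$$
2. *The restriction of $f$ to $J$ extends analytically to $D_m(\rho)$.*
3. *For each $\rho'\in(\rho,1)$ there is a constant $C$ such that $\|f(A)v-p_k(A)v\|\le C(\rho')^k\|v\|$ for all such $A$ and $v$, in every dimension, and all $k\ge1$.*

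*Proof.* Clearly 3 implies 1.

Assume 2. By the continuity of $R_m$, the closure of $D_m(\rho')$ is a compact subset of $D_m(\rho)$. Choose a system of contours $\Gamma$ in $D_m(\rho)$, disjoint from this compact set, for which Cauchy's formula holds on it. Hermite's error formula and (4.1) give

$$f(A)v-p_k(A)v=-\frac1{2\pi i}\int_\Gamma f(\zeta)\,e^{(k)}(-\zeta)\,d\zeta.$$

On $\Gamma$ we have $R_m(-\zeta)\le\rho'$. Theorem 2.4 and (2.1) therefore give $\|e^{(k)}(-\zeta)\|\le C(\rho')^k\|v\|$, with $C$ depending only on $\Gamma$ and $J$. This proves 3.

Assume 1. We use the classical Jacobi series of $f$, cf. [16]. Fix $[a,b]\subseteq J$ and write $T:=T_m^{a,b}$. Take the data of Lemma 2.3 on the extreme points $x_0,\dots,x_m$ of $T$. Every $P_k$ is then a multiple of $T$. Hence, with $p_0:=0$,

$$p_{k+1}-p_k=q_kT^k,\qquad q_k\in\mathbb P_{m-1}.$$

All eigencomponents of $v$ are nonzero and $|T(x_j)|=1$, so condition 1 yields

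$$\limsup_{k\to\infty}\max_j|q_k(x_j)|^{1/k}\le\rho.$$

Since $\max_j|q(x_j)|$ is a norm on $\mathbb P_{m-1}$, the series $\sum_kq_kT^k$ converges locally uniformly in $L_{a,b}:=\{|T|<1/\rho\}$. Its sum $f_{a,b}$ agrees with $f$ to infinite order at the zeros of $T$.

We must check that these extensions are compatible. The set $L_{a,b}\cap\mathbb R$ is the open interval obtained by dilating $(a,b)$ about its midpoint by a fixed factor greater than $1$. It is therefore contained in $L_{\lambda_1,\lambda_N}$. By the identity theorem, $f_{\lambda_1,\lambda_N}=f$ on $J$, and $f_{a,b}=f_{\lambda_1,\lambda_N}$ on $L_{a,b}\cap\mathbb R$.

Finally, $|T(x+iy)|$ increases with $|y|$, because the zeros of $T$ are real. A point common to two of the sets $L_{a,b}$ is thus joined to the real axis by a vertical segment lying in both, so the two extensions agree there. This proves 2. ∎

In particular, $U_q(t)=f(A)u_0$ in (1.3), where $f$ is rational with poles $-z_j$. All $2q+1$ systems can then be treated by one restarted Lanczos process. If $R:=\max_jR_m(z_j)<1$, the theorem shows that $R$ is the exact worst-case convergence factor for $U_q(t)$.

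If $R>1$, the approximations to $U_q(t)$ are unbounded for some data, so cancellation between quadrature points does not rescue the method. To see this, choose $T=T_m^{a,b}$ with $|T(-z_j)|<1$ for some $j$, and take the data used in the proof. Bounded approximations would make the $q_k$ bounded, and the series would converge in $\{|T|<1\}$. Each component of this set contains a zero of $T$. The sum would therefore equal $f$ there, which is impossible at the pole $-z_j$.

## 5. General preconditioners

Let $z$ be nonreal, let $\vartheta$ be as in (3.3), and put

$$\theta:=\tfrac12\vartheta,\qquad\gamma:=2-\vartheta/\pi,\qquad\psi:=\tfrac12\bigl(\arg(z+\lambda_1)+\arg(z+\lambda_N)\bigr).$$

As $\lambda$ runs through $J$, the argument of $e^{-i\psi}(z+\lambda)$ runs through $[-\theta,\theta]$. The Hermitian part $H$ of $e^{-i\psi}A_z$ is therefore positive definite. With $\|v\|_H^2:=(Hv,v)$, the spectral theorem gives

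$$|(A_zu,v)|\le\sec\theta\,\|u\|_H\|v\|_H. \tag{5.1}$$

When $|z+\lambda_1|<|z+\lambda_N|$, the operator $H$ is a positive multiple of $\mu I+A$, with $\mu$ given by (3.4).

Let $B$ be a Hermitian positive definite preconditioner such that $BH$ has spectral condition number at most $\kappa$. Scaling $B$ does not affect the iterates, so we assume

$$\kappa^{-1}(B^{-1}v,v)\le(Hv,v)\le(B^{-1}v,v),\qquad v\in V. \tag{5.2}$$

The preconditioned method of [13] is (1.2) with $A_z$ replaced by $G:=e^{-i\psi}BA_z$, and the inner product replaced by $[u,v]:=(B^{-1}u,v)$. For the rest of this section, $\|\cdot\|$ and the numerical range $W(G)$ refer to this inner product. By (5.2),

$$W(G)\subseteq\{\zeta\in\Delta:\operatorname{Re}\zeta\ge1/\kappa\},$$

where $\Delta$ is the closed triangle with vertices $0$ and $1\pm i\tan\theta$.

We use a theorem of Beckermann [2]: if $F_n$ is the $n$th Faber polynomial of a compact convex set containing $W(G)$, then $\|F_n(G)\|\le2$.

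**Lemma 5.1.** *There are constants $C_0$ and $L$, depending only on $\vartheta$, with the following properties.*

*(i) For $p\in\mathbb P_n$ and $\zeta\in\mathbb C$, we have $|p(\zeta)|\le\exp(C_0n|\zeta|^{1/\gamma})\max_\Delta|p|$.*

*(ii) If $0<t\le1$ and $nt^{1/\gamma}\ge L$, there is a $p\in\mathbb P_{n-1}$ with $p(-t)=1$ such that $\|(G+tI)p(G)\|\le t/7$ for every operator $G$ with $W(G)\subseteq\Delta$. In particular, $|(\zeta+t)p(\zeta)|\le t/7$ on $\Delta$.*

*Proof.* Let $\Phi$ be the normalized conformal map of the exterior of $\Delta$ onto the exterior of the unit disk. The exterior angle at $0$ is $\gamma\pi$. By reflection, $\Phi$ is near $0$ an analytic function of $(-\zeta)^{1/\gamma}$ with nonzero derivative. Since $\Phi'\ne0$ outside $\Delta$ and $\Phi$ grows linearly, we obtain

$$\log|\Phi(\zeta)|\le C_0|\zeta|^{1/\gamma}\quad(\zeta\notin\Delta),\qquad t\,\Bigl|\frac{\Phi'(-t)}{\Phi(-t)}\Bigr|\ge c_0t^{1/\gamma}\quad(0<t\le1).$$

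The maximum principle for $p/\Phi^n$ gives (i).

We have $|F_n|\le2$ on $\Delta$, and $F_n-\Phi^n$ vanishes at infinity. Hence $|F_n-\Phi^n|\le3$ outside $\Delta$. Put $Y:=|\Phi(-t)|^n\ge1$. Then $|F_n(-t)|\le4Y$, and Cauchy's estimate in the disk $|\zeta+t|<t$ gives $t|F_n'(-t)|\ge(c_0L-3)Y$. The polynomial

$$p(\zeta):=\frac{F_n(\zeta)-F_n(-t)}{(\zeta+t)F_n'(-t)}$$

thus satisfies $\|(G+tI)p(G)\|\le6t/(c_0L-3)$. Take $L:=45/c_0$. ∎

The exponent $1/\gamma=\pi/(2\pi-\vartheta)$ is the one found by Chen, Epperly, Mahoney, Meyer and Urschel [4] for the iteration count of unrestarted GMRES on normal matrices with spectrum in a sector. Part (a) below is the corresponding estimate for our method. The new assertion is (b), which says that shorter cycles can make the error grow geometrically.

**Theorem 5.2.** *Assume $\frac12\pi<\vartheta<\pi$.*

*(a) There is $C=C(\vartheta)$ such that, if $m\ge C\kappa^{1/\gamma}$, every cycle of the preconditioned method at least halves $\|e\|_H$. This holds for all $A$ with spectrum in $J$ and all $B$ satisfying (5.2).*

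*(b) Let $1<\rho<\tan\frac12\vartheta$. There is $c=c(\vartheta,\rho)>0$ such that, if $1\le m\le c\kappa^{1/\gamma}$, every cycle multiplies $\|e\|_H$ by at least $\rho$ for some such $A$ and $B$ and some nonzero initial error. One may take $A$ and $B$ diagonal of order $m+1$.*

*Proof.* (a) Apply Lemma 5.1(ii) with $t:=1/\kappa$ and $n:=\lceil L\kappa^{1/\gamma}\rceil$, and define the polynomial

$$q(\zeta):=t\,\frac{1-p(\zeta)}{\zeta+t}.$$

Then $|q(0)|\ge\frac67$. Since $\|(G+tI)^{-1}\|\le1/(2t)$ and $\|G(G+tI)^{-1}\|\le1$, we have

$$\|p(G)\|\le\tfrac17,\qquad\|q(G)\|\le\tfrac47,\qquad\|Gq(G)\|\le\tfrac87t.$$

For $l\ge1$, the polynomial $Q:=(q/q(0))^l$ therefore satisfies $Q(0)=1$ and $\|GQ(G)\|\le2t(\frac23)^l$. With $v:=Q(G)e_0$, (5.2) gives

$$\|v\|_H^2=\operatorname{Re}[Gv,v]\le2t(\tfrac23)^l\|e_0\|\,\|v\|\le2(\tfrac23)^l\|e_0\|_H\|v\|_H.$$

If $m\ge ln$, then $e_m-v$ lies in the Krylov space. Galerkin orthogonality and (5.1) give $\|e_m\|_H\le\sec\theta\,\|v\|_H$. It remains to fix $l$ with $2(\frac23)^l\sec\theta\le\frac12$.

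(b) We place two eigenvalues of $G$ on the edges of $\Delta$ near its vertex, and choose the other $n:=m-1$ so that they contribute little to (2.3).

We first find $d\in[c_1m^{-\gamma},\frac12]$ and distinct points $x_1,\dots,x_n\in\Delta$, with Lagrange polynomials $l_j\in\mathbb P_{n-1}$, such that

$$\operatorname{Re}x_j\ge d,\qquad|l_j(0)|\le C_1,\qquad S:=\sum_{j=1}^n\frac d{|x_j|}\le C_1. \tag{5.3}$$

Here $c_1$ and $C_1$ depend only on $\vartheta$. For the finitely many $n<L$, take $d=\frac12$ and any distinct points of $[\frac12,1]$.

For $n\ge L$, put $t:=(L/n)^\gamma$ and $d:=\frac12t$. Let the $x_j$ be Fekete points of $\Delta':=d+\frac12\Delta\subseteq\Delta$, that is, points maximizing the modulus of the Vandermonde determinant. Then $|l_j|\le1$ on $\Delta'$. Lemma 5.1(i), in the variable $\zeta=2x-t$, gives $|l_j(-d)|\le e^{2C_0L}$. On the other hand, since $d/|x_i|\le1$,

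$$\Bigl|\frac{l_j(-d)}{l_j(0)}\Bigr|=\prod_{i\ne j}\Bigl|1+\frac d{x_i}\Bigr|\ge\prod_{i\ne j}\Bigl(1+\frac{d\cos\theta}{|x_i|}\Bigr)\ge e^{\frac12(S-1)\cos\theta}.$$

Hence $|l_j(0)|\le C_2e^{-\frac12S\cos\theta}$.

With $p$ from Lemma 5.1(ii), the polynomial $\tilde p(x):=p(2x-t)\in\mathbb P_{n-1}$ has $\tilde p(0)=1$, and $|\tilde p(x)|\le d/|x|$ on $\Delta'$. Therefore

$$1=\Bigl|\sum_j\tilde p(x_j)\,l_j(0)\Bigr|\le C_2\,S\,e^{-\frac12S\cos\theta}.$$

This bounds $S$ and proves (5.3).

Now adjoin the points $\zeta_\pm:=\delta d\,e^{\pm i\theta}$, where $0<\delta\le\frac12$. Let $\ell_\pm,\ell_1,\dots,\ell_n$ be the Lagrange polynomials of all $m+1$ points. By (5.3), uniformly in $m$,

$$|\ell_\pm(0)|=\frac1{2\sin\theta}\prod_j\Bigl|1-\frac{\zeta_\pm}{x_j}\Bigr|^{-1}=\frac{1+O(\delta)}{2\sin\theta},$$

and

$$\sum_{j=1}^n|\ell_j(0)|=\sum_{j=1}^n\frac{\delta^2d^2\,|l_j(0)|}{|x_j-\zeta_+|\,|x_j-\zeta_-|}\le4C_1^2\delta^2.$$

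Formula (2.3) gives $|P(0)|=\cot\theta+O(\delta)$. Fix $\delta=\delta(\vartheta,\rho)$ so that $|P(0)|\le1/\rho$. All the points have real part at least $\delta c_1m^{-\gamma}\cos\theta$. This is at least $1/\kappa$ when $m\le c\kappa^{1/\gamma}$, with $c:=(\delta c_1\cos\theta)^{1/\gamma}$.

Finally, each of the points can be written as $b_je^{-i\psi}(z+a_j)$ with $b_j>0$ and $a_j\in J$. Take $A=\operatorname{diag}(a_j)$ and $B=\operatorname{diag}(b_j)$. Then $G$ is normal with the prescribed eigenvalues, and the eigenvalues of $BH$ are their real parts, so (5.2) holds. Lemma 2.3 completes the proof. ∎

The constants in Theorem 5.2 are not sharp, and the theorem makes no assertion for $\vartheta\le\frac12\pi$.

## 6. Two model problems

The extremal data of Section 2 occur in a standard discretization. Let

$$(Av)_i=\lambda_1v_i+h^{-2}(2v_i-v_{i-1}-v_{i+1})$$

on a periodic mesh whose number of nodes is divisible by $2m$, so that $\lambda_N=\lambda_1+4h^{-2}$. Let $r_0$ equal $1$ at every $2m$th node and $0$ elsewhere. Its spectral measure is carried by the points $\lambda_1+4h^{-2}\sin^2(j\pi/(2m))$ for $0\le j\le m$, with weights proportional to $\frac12,1,\dots,1,\frac12$. These are the Tchebyshev extreme points of $J$, with the weights of Lemma 2.3. Every cycle of CG($m$) thus multiplies $\|e\|$ by exactly $1/|T_m(s_z)|$.

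The finite element problem of [13, Section 5] has $\lambda_1=1.0138$ and $\lambda_N=4006.79$. We evaluate Theorem 3.2 for this interval, with $q=20$. The figures describe the worst case over all operators with spectrum in the interval.

| $j$ | $z_j$ | $\alpha_z$ | $\beta_z$ | least safe $m$ |
|---|---|---|---|---|
| 14 | $-3.13+4.01i$ | 0.0347 | 0.0576 | 26 |
| 20 | $-9.02+9.97i$ | 0.0489 | 0.1019 | 18 |

At $z_{14}$, iterating (1.4) guarantees convergence only for $m\ge44$. At $z_{20}$, the restart length $m=10$ allows the error to grow by the factor $1/|T_{10}(s_z)|\approx1.37$ in every cycle.

With the optimal special preconditioner, the error reduction factors tabulated in [13] for $j\le20$ are at most $0.6287$. Since $0.6287^2<\sqrt2-1$, Corollary 3.1 shows that $m=2$ is then safe at all the tabulated quadrature points.

## References

1. M. Afanasjew, M. Eiermann, O. G. Ernst and S. Güttel. A generalization of the steepest descent method for matrix functions. *Electron. Trans. Numer. Anal.*, 28:206–222, 2008.
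2. B. Beckermann. Image numérique, GMRES et polynômes de Faber. *C. R. Math. Acad. Sci. Paris*, 340:855–860, 2005.
3. B. Beckermann, J. Bisch and R. Luce. On the rational approximation of Markov functions, with applications to the computation of Markov functions of Toeplitz matrices. arXiv:2106.05098, 2021.
4. C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer and J. Urschel. A new angle on matrix-vector complexity. arXiv:2611.31955, 2026.
5. M. J. Colbrook, G. Stepaniants and A. Townsend. A complete resolution of Forsythe's conjecture: consequences for restarted Krylov methods and discrete dynamics. arXiv:2609.04659, 2026.
6. *Computing the action of matrix functions.* arXiv:2612.30958, 2026.
7. M. Eiermann and O. G. Ernst. A restarted Krylov subspace method for the evaluation of matrix functions. *SIAM J. Numer. Anal.*, 44:2481–2504, 2006.
8. G. E. Forsythe. On the asymptotic directions of the $s$-dimensional optimum gradient method. *Numer. Math.*, 11:57–76, 1968.
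9. R. Freund. On conjugate gradient type methods and polynomial preconditioners for a class of complex non-Hermitian matrices. *Numer. Math.*, 57:285–312, 1990.
10. A. Frommer, S. Güttel and M. Schweitzer. Convergence of restarted Krylov subspace methods for Stieltjes functions of matrices. *SIAM J. Matrix Anal. Appl.*, 35:1602–1624, 2014.
11. W. B. Gragg. Truncation error bounds for $g$-fractions. *Numer. Math.*, 11:370–379, 1968.
12. A. Greenbaum. Comparison of splittings used with the conjugate gradient algorithm. *Numer. Math.*, 33:181–193, 1979.
13. W. McLean and V. Thomée. Iterative methods for shifted positive definite linear systems and time discretization of the heat equation. arXiv:1111.5105, 2011.
14. M. Schweitzer. Any finite convergence curve is possible in the initial iterations of restarted FOM. *Electron. Trans. Numer. Anal.*, 45:133–145, 2016.
15. V. Simoncini. Restarted full orthogonalization method for shifted linear systems. *BIT*, 43:459–466, 2003.
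16. J. L. Walsh. *Interpolation and Approximation by Rational Functions in the Complex Domain.* American Mathematical Society, fifth edition, 1969.
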